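# Forced Immobile Indices, Second-Order Optimality Conditions and Semismoothness in Copositive and Completely Positive Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the immobile indices of a single equation $A\bullet X=0$, where $X$ is completely positive and $A$ ranges over the copositive $p\times p$ matrices. The zeros prescribed by $X$ can force further zeros, in chains whose length is of order $p^2$. This has consequences for optimality conditions and for Newton methods. For $p\ge6$, the completely positive cone is not second-order regular. For $p\ge9$, we construct two strictly feasible completely positive problems with the same quadratic objective, reference point, unique multiplier and critical cone. Quadratic growth holds in one of them, while in the other the point is not a local minimizer. Hence no choice of curvature term gives no-gap second-order conditions of the usual form. We also prove that the metric projections onto the copositive, completely positive and doubly nonnegative cones are strongly semismooth if and only if $p\le2$. For the first two cones and large $p$, the best order of semismoothness valid at all points lies between $2^{-Cp^2\log p}$ and $2^{-cp^2}$. The lower estimate follows from an effective bound for every closed convex semialgebraic set.

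**Keywords** Copositive programming · Completely positive programming · Immobile index · Second-order optimality conditions · Metric projection · Semismoothness

**Mathematics Subject Classification (2020)** 90C25 · 90C46 · 49J52 · 15B48 · 14P10

## 1 Introduction

Let $\mathcal S^p$ be the space of real symmetric matrices of order $p$, with the trace product $A\bullet B$ and the corresponding norm. Write $A[t]:=t^\top At$. The copositive, completely positive and doubly nonnegative cones are

$$\mathcal{COP}^p:=\{A\in\mathcal S^p: A[t]\ge0\ \ \forall t\in\mathbb R^p_+\},\qquad \mathcal{CP}^p:=\operatorname{conv}\{tt^\top:t\in\mathbb R^p_+\},$$

$$\mathcal{DNN}^p:=\{W\in\mathcal S^p: W\succeq0,\ W_{kl}\ge0\ \ \forall k,l\}.$$

The first two are dual to each other and provide exact convex models of mixed-binary quadratic problems [6]. The third is the standard tractable relaxation of the second.

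Kostyukova, Tchemisova and Dudina [16] obtained a first-order optimality criterion for linear copositive problems that requires no constraint qualification (CQ). They added to the usual multiplier a term built from the *immobile indices*, that is, the zeros common to all feasible matrices. Among further tasks they named optimality conditions for other classes of problems and numerical methods.

In semidefinite programming, the step from first-order conditions to sensitivity analysis and fast local methods rests on two theorems.

- The semidefinite cone is second-order regular. Under Robinson's CQ, quadratic growth is therefore characterized by a condition on multipliers and critical directions [4, 5]. This theory was extended to parabolically regular sets in [18].
- The projection onto the semidefinite cone is strongly semismooth [22]. This gives quadratic convergence of the generalized Newton method [20] at nonsingular solutions.

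Less is known for the three cones above. Their projections are semialgebraic, and hence semismooth of some unspecified positive order at each point [3]. Chen, Ma and Sun [7] showed that any given order fails for a suitably constructed affine slice of a semidefinite cone. Degenerate instances of the doubly nonnegative projection problem are studied in [10]. A local description of the copositive complementarity set, under additional assumptions, is given in [14].

In this paper we examine both questions through the immobile indices of the single equation $A\bullet X=0$. For this equation, the enlarged multiplier set of [16] is, modulo multiples of $X$, the tangent cone to $\mathcal{CP}^p$ at $X$. We measure how poorly this tangent cone can approximate $\mathcal{CP}^p$. The main results are the following.

1. For $p\ge6$, the cone $\mathcal{CP}^p$ is not second-order regular (Theorem 1). For $p\ge9$, no condition depending only on the objective, the reference matrix, the multipliers and the critical cone characterizes quadratic growth. This remains true under the Slater condition and with a unique multiplier (Theorem 2).
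2. The projections onto the three cones are strongly semismooth exactly when $p\le2$ (Theorem 3).
3. Let a closed convex set in $\mathbb R^N$ be described by polynomials of degree at most $d$, where $d\ge2$. Then its projection is semismooth of order $d^{-O(N)}$ (Theorem 4). For $\mathcal{COP}^p$ and $\mathcal{CP}^p$ this general estimate is nearly attained: the best order valid at all points is $2^{-p^{2+o(1)}}$ (Theorem 5). For $\mathcal{DNN}^p$ the order decreases at least exponentially in $p$ (Theorem 6).

Several ingredients have precedents. Chains of square roots go back to Sturm's semidefinite example [21], and the stepwise detection of immobile indices is the subject of [15]. In those works the degeneracy comes from an affine subspace, whereas here it has to be produced by the cone itself. Our six-dimensional construction uses Hildebrand's matrices [13] and is related to the failure of facial exposedness of $\mathcal{CP}^5$ found by Zhang [24].

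Section 2 contains the definitions and the constructions of forced indices. Second-order conditions are treated in Section 3. Section 4 presents an example of order three, and Section 5 estimates the order of semismoothness. Open questions are collected in Section 6.

## 2 Completely Positive Problems and Forced Immobile Indices

### 2.1 Problem Statement and Basic Definitions

Let $e_k$ be the unit vectors, $E_{kk}:=e_ke_k^\top$ and $S_{kl}:=e_ke_l^\top+e_le_k^\top$. Matrices of smaller order are embedded in $\mathcal S^p$ by adding zero rows and columns.

For a closed convex cone $K$, we denote by $K^*$ its dual cone, by $T_K(Y)$ its tangent cone at $Y$, and by $\Pi_K$ the metric projection. We use the standard relations

$$T_{K^*}(Y)=(K\cap Y^\perp)^*\quad(Y\in K^*),\qquad \Pi_{K^*}(Z)=Z+\Pi_K(-Z).\tag{1}$$

Given $X\in\mathcal{CP}^p$, a subspace $\mathcal L\subset\mathcal S^p$ and a quadratic polynomial $f$ on $\mathcal S^p$, consider the problem

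$$\min_W f(W)\quad\text{s.t.}\quad X+W\in\mathcal{CP}^p,\quad W\in\mathcal L.\tag{2}$$

It satisfies the Slater condition if $X+\mathcal L$ meets the interior of $\mathcal{CP}^p$. At the feasible point $W=0$, the multiplier set and the critical cone are

$$\Lambda:=\{A\in\mathcal{COP}^p: A\bullet X=0,\ A-\nabla f(0)\in\mathcal L^\perp\},$$

$$\mathcal C:=\{H\in\mathcal L\cap T_{\mathcal{CP}^p}(X):\nabla f(0)\bullet H=0\}.$$

*Quadratic growth* means that $f(W)\ge f(0)+c\|W\|^2$ for some $c>0$ and all feasible $W$ near $0$.

The outer second-order tangent set $T^2_K(X,H)$ consists of all $R$ such that $\operatorname{dist}(X+s_kH+\frac12s_k^2R,K)=o(s_k^2)$ for some sequence $s_k\downarrow0$. Outer second-order regularity at $X$, which is part of second-order regularity [5], requires that

$$\operatorname{dist}(R_k,T_K^2(X,H))\to0\quad\text{whenever}\quad X+s_kH+\tfrac12s_k^2R_k\in K,\ \ s_k\downarrow0,\ \ s_kR_k\to0.$$

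Such sequences exist for every $H\in T_K(X)$. Thus this property implies that all the sets $T_K^2(X,H)$, $H\in T_K(X)$, are nonempty.

Let $0<\gamma\le1$. A projection $\Pi$ is *semismooth of order $\gamma$* at $Z_0$ if it is directionally differentiable there and

$$\|\Pi(Z)-\Pi(Z_0)-V(Z-Z_0)\|\le C\|Z-Z_0\|^{1+\gamma}\tag{3}$$

for all $Z$ near $Z_0$ and all $V$ in the Clarke Jacobian $\partial\Pi(Z)$. It is *strongly semismooth* if this holds with $\gamma=1$ at every point.

Denote by $\gamma(K)$ the supremum of the orders that are valid for $\Pi_K$ at every point. The constant $C$ may depend on the point. By (1), $\gamma(K)=\gamma(K^*)$.

### 2.2 The Immobile Indices of a Single Equation

A *zero* of $A\in\mathcal{COP}^p$ is a vector $t\ge0$ with $A[t]=0$. For a zero $t$, it is known [2, 11] that

$$At\ge0,\qquad (At)_k=0\ \text{ if }t_k>0,\tag{4}$$

and that the principal submatrix of $A$ on the support of $t$ is positive semidefinite. The last property implies:

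$$\text{if } t,t' \text{ are zeros of } A \text{ and } t-t'\ge0,\text{ then } t-t' \text{ is a zero of } A.\tag{5}$$

For $X\in\mathcal{CP}^p$, put $F(X):=\mathcal{COP}^p\cap X^\perp$. A vector is an *immobile index of $X$* if it is a zero of every $A\in F(X)$. If $X=\sum_i b_ib_i^\top$ with $b_i\ge0$, then $F(X)$ consists of the copositive matrices having all $b_i$ as zeros. We call the $b_i$ *prescribed* indices and the other immobile indices *forced*.

We recall the result of [16, Lemma 1 and Theorem 3]. Consider a feasible problem

$$\min c^\top x\quad\text{s.t.}\quad\mathcal A(x):=A_0+\sum_m x_mA_m\in\mathcal{COP}^p.$$

The convex hull of its immobile indices in the standard simplex is a polytope, with vertices $\tau(j)$, $j\in J$. Set

$$\Xi:=\Big\{\sum_{j\in J}\big(\tau(j)\lambda(j)^\top+\lambda(j)\tau(j)^\top\big):\lambda(j)\in\mathbb R_+^p\Big\}.$$

A feasible $x^0$ is optimal if and only if some $\Omega\in\mathcal{CP}^p+\Xi$ satisfies $\Omega\bullet A_m=c_m$ for all $m\ge1$ and $\Omega\bullet\mathcal A(x^0)=0$.

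**Proposition 1** *If $\Xi$ is formed from the immobile indices of $X\in\mathcal{CP}^p$, then*

$$T_{\mathcal{CP}^p}(X)=F(X)^*=\mathcal{CP}^p+\Xi+\mathbb RX.$$

*Proof* The first equality is (1). A matrix $H$ belongs to $F(X)^*$ exactly when $A=0$ minimizes $H\bullet A$ over $F(X)$. Apply the quoted criterion with $A_0=0$ and with a basis $(A_m)$ of $X^\perp$. $\square$

The next two lemmas connect the accuracy of the tangent cone with semismoothness.

**Lemma 1** *If $\Pi$ is semismooth of order $\gamma$ at $Z_0$, then for every $H$,*

$$\Pi(Z_0+sH)=\Pi(Z_0)+s\Pi'(Z_0;H)+O(s^{1+\gamma})\quad\text{as }s\downarrow0.$$

*Proof* The function $g(s):=\Pi(Z_0+sH)-\Pi(Z_0)$ is Lipschitz, and $g'(s)\in\partial\Pi(Z_0+sH)H$ for almost all $s$ [8, Section 2.6]. By (3), $\|(g(s)/s)'\|=O(s^{\gamma-1})$ almost everywhere. Integrate from $0$ to $s$. $\square$

**Lemma 2** *Let $K\subset\mathcal S^p$ be a closed convex cone, $Y\in K^*$, $H\in(K\cap Y^\perp)^*$ and $k>1$. Suppose that a bounded family $A_z\in K$, defined for all small $z>0$, satisfies*

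$$Y\bullet A_z\le Cz^k,\qquad H\bullet A_z\le-z$$

*with some $C>0$. Then there is $c>0$ such that $\operatorname{dist}(Y+sH,K^*)\ge cs^{k/(k-1)}$ for all small $s>0$. Moreover, $\gamma(K)\le1/(k-1)$.*

*Proof* Take $z=(s/(2C))^{1/(k-1)}$. Then

$$\operatorname{dist}(Y+sH,K^*)\ge\frac{-(Y+sH)\bullet A_z}{\|A_z\|}\ge\frac{sz}{2\|A_z\|},$$

which gives the first assertion.

By (1), this distance equals $\|\Pi_K(-Y-sH)\|$ and is $o(s)$. Hence $\Pi_K(-Y)=0$ and $\Pi_K'(-Y;-H)=0$. Lemma 1 now gives the second assertion. $\square$

### 2.3 A Forced Index in Order Six

Treat the indices $1,\dots,5$ cyclically, and define

$$b_i:=e_{i-1}+2e_i+e_{i+1},\qquad\tau_i:=e_i+e_{i+1}\qquad(i=1,\dots,5),$$

$$X_0:=\sum_{i=1}^5b_ib_i^\top,\qquad H_0:=\tau_2e_6^\top+e_6\tau_2^\top.$$

A comparison of entries gives

$$\sum_{i=1}^5(b_ie_i^\top+e_ib_i^\top)=2\sum_{i=1}^5\tau_i\tau_i^\top.\tag{6}$$

By (4), the left-hand side is orthogonal to $F(X_0)$. So every $\tau_i$ is an immobile index of $X_0$. Applying (4) once more, we get $H_0\in F(X_0)^*$.

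For $0\le\psi\le\pi/5$, let $T_\psi\in\mathcal S^5$ have unit diagonal, entries $-\cos\psi$ at cyclic distance one, and entries $\cos2\psi$ at cyclic distance two (cf. [13]). Put

$$\sigma:=\sin(\psi/2),\qquad\ell(t):=t_2+t_3-3t_1-3t_4,$$

and define $B_\psi\in\mathcal S^6$ by

$$B_\psi[t]:=T_\psi[(t_1,\dots,t_5)]-2\sigma\ell(t)t_6+t_6^2.$$

**Lemma 3** *The matrix $B_\psi$ is copositive, $B_\psi\bullet X_0=80\sigma^4$, and $B_\psi\bullet H_0=-4\sigma$.*

*Proof* Consider the complex numbers $v_k:=(-1)^{k+1}\exp(\mathrm i(k-\frac52)\psi)$. For $t\in\mathbb R_+^5$,

$$T_\psi[t]=\Big|\sum_{k=1}^5t_kv_k\Big|^2+2\alpha(t_1t_4+t_2t_5)-2\beta t_1t_5,\tag{7}$$

where

$$\alpha=\cos2\psi+\cos3\psi=2\cos\tfrac{5\psi}2\cos\tfrac\psi2,\qquad\beta=\cos\psi+\cos4\psi=2\cos\tfrac{5\psi}2\cos\tfrac{3\psi}2.$$

Since $\alpha\ge\beta\ge0$, we have $T_\psi[t]\ge|\sum t_kv_k|^2$ whenever $t_2\ge t_1$. Some cyclic shift of $t$ satisfies this inequality, so $T_\psi$ is copositive.

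Suppose that $\ell(t)>0$. Then $t_2\ge t_1$ or $t_3\ge t_4$. The reflection $k\mapsto5-k\pmod5$ preserves $T_\psi$ and $\ell$, so we may assume that $t_2\ge t_1$. Since $\sin(3\psi/2)\le3\sigma$,

$$\operatorname{Im}\sum_kt_kv_k=\sigma(t_2+t_3)-(t_1+t_4)\sin\tfrac{3\psi}2+t_5\sin\tfrac{5\psi}2\ge\sigma\ell(t).$$

Thus $T_\psi[t]\ge\sigma^2\ell(t)_+^2$ on $\mathbb R^5_+$, where $\ell_+:=\max\{\ell,0\}$. Consequently $B_\psi[t]\ge(\sigma\ell(t)_+-t_6)^2\ge0$ on $\mathbb R_+^6$.

By (7), $T_\psi[b_2]=|1-e^{\mathrm i\psi}|^4=16\sigma^4$, and by cyclic symmetry the same value is taken at every $b_i$. Finally, $B_\psi\bullet H_0=-2\sigma\ell(\tau_2)=-4\sigma$. $\square$

### 2.4 A Long Chain of Forced Indices

The next construction places one link of a chain at each cell of an $m\times m$ grid, while using only $O(m)$ coordinates.

**Lemma 4** *Let $m\ge1$ and $p\ge8m+6$. There exist $X\in\mathcal{CP}^p$, an immobile index $\tau$ of $X$, and a bounded family $A_z\in\mathcal{COP}^p$, $0<z\le\frac12$, such that*

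$$A_z[\tau]=2z,\qquad A_z\bullet X=2z^{2^{m^2}}.$$

*Proof* It suffices to consider $p=8m+6$. We label the coordinates as follows:

- *row* coordinates $a_r,a_r^0,a_r^1$ for $1\le r\le m$, with superscripts read modulo 2;
- *column* coordinates $u_0,\dots,u_m$, and $v_i,w_i$ for $1\le i\le m$;
- coordinates $g_r,h_r$ for $1\le r<m$, and $o_0,\dots,o_6$.

Let $C_1,\dots,C_6$ be the classes $\{a_r\}$, $\{a_r^0\}$, $\{a_r^1\}$, $\{u_i\}$, $\{v_i\}$, $\{w_i\}$. Consider the following sets, where $1\le r,i\le m$:

- **(a)** $\{o_k,q\}$ for $1\le k\le6$ and $q\in C_k\cup\{o_0\}$;
- **(b)** $\{a_r,a_r^0,a_r^1\}$ and $\{u_{i-1},v_i,w_i\}$;
- **(c)** $\{a_r,a_r^i,v_i,u_i\}$;
- **(d)** $\{a_r,u_m,g_r\}$, $\{g_r,h_r\}$ and $\{a_{r+1},u_0,h_r\}$ for $r<m$;
- **(e)** $\{a_1,u_0\}$;
- **(f)** $\{a_r,u_{i-1},v_i\}$.

Let $X$ be the sum of the matrices $\mathbf 1_S\mathbf 1_S^\top$ over the sets $S$ of types (a)–(e), where $\mathbf 1_S$ is the indicator vector. Put $\tau_{r,i}:=\mathbf 1_{\{a_r,u_i\}}$ for $0\le i\le m$, and $\tau:=\tau_{m,m}$. Matrix entries are written as $A(q,q')$.

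*Step 1: all $\tau_{r,i}$ are immobile.* Let $A\in F(X)$. By (4) applied to the sets (a), the diagonal entries of all row and column coordinates have a common value $\delta$. By (4) again, all off-diagonal entries within the sets (b) equal $-\delta/2$.

The vector $\tau_{1,0}$ is prescribed. Suppose that $\tau_{r,i-1}$ is a zero of $A$. The component $v_i$ of the inequality $A\tau_{r,i-1}\ge0$ gives $A(a_r,v_i)\ge\delta/2$. The component $a_r$ of (4) for the set (c) gives

$$\delta-\delta/2+A(a_r,v_i)+A(a_r,u_i)=0.$$

Therefore $A(a_r,u_i)\le-\delta$ and $A[\tau_{r,i}]\le0$. So $\tau_{r,i}$ is a zero.

If $\tau_{r,m}$ is a zero and $r<m$, apply (5) to the three sets (d) in turn. It follows that $e_{g_r}$, $e_{h_r}$ and $\tau_{r+1,0}$ are zeros. This completes the induction.

*Step 2: definition of $A_z$.* For $1\le r\le m$ and $0\le i\le m$, put

$$\zeta_{r,i}:=z^{2^{\,m^2-(r-1)m-i}}.$$

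Then $\zeta_{r,i-1}=\zeta_{r,i}^2$, $\zeta_{r+1,0}=\zeta_{r,m}$ and $\zeta_{m,m}=z$. Define $A=A_z$ as follows.

- The diagonal entries equal $1$, except that $A(g_r,g_r)=A(h_r,h_r)=2\zeta_{r,m}$.
- The off-diagonal entries equal $-1$ within the sets (a), and $-\frac12$ within the sets (b) and the pairs $\{v_i,u_i\}$.
- $A(a_r,u_i)=-1+\zeta_{r,i}$ for $0\le i\le m$.
- $A(a_r^i,v_i)=-1+\zeta_{r,i}$ and $A(a_r,v_i)=A(a_r^i,u_i)=\frac12-\zeta_{r,i}$ for $1\le i\le m$.
- $A(g_r,a_r)=A(g_r,u_m)=A(h_r,a_{r+1})=A(h_r,u_0)=-\zeta_{r,m}$ and $A(g_r,h_r)=-2\zeta_{r,m}$.
- All remaining entries equal $1$.

The principal submatrices on the sets (a), (b) and (d) have zero row sums and nonpositive off-diagonal entries. Hence they are positive semidefinite.

Write $\zeta=\zeta_{r,i}$. The submatrix on a set (c) has zero row sums and eigenvalues $0,\ 1,\ 2\zeta,\ 3-2\zeta$. The submatrix on a set (f) has unit diagonal, off-diagonal entries in $[-1,1]$, and determinant $\frac12\zeta^2+\zeta^3-\zeta^4>0$. These submatrices are therefore positive semidefinite as well. The set (e) is contained in a set (f).

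Only the set (e) contributes to $A\bullet X$. Thus $A\bullet X=2\zeta_{1,0}=2z^{2^{m^2}}$, and clearly $A[\tau]=2z$.

*Step 3: copositivity.* Call two coordinates adjacent if they lie in a common set of types (a)–(f). We claim that every clique is contained in one of these sets.

The classes $C_k$ contain no edges, so no $o_k$ lies in a triangle. The cliques containing $g_r$ or $h_r$ lie in the sets (d). A clique consisting only of row coordinates, or only of column coordinates, lies in a set (b) or in a pair $\{v_i,u_i\}$.

Consider a clique with coordinates of both kinds. Its row part lies in one triple $\{a_r,a_r^0,a_r^1\}$. It cannot contain both $a_r^0$ and $a_r^1$, since they have no common column neighbor. If it contains one of them, it lies in a set (c). Otherwise its row part is $\{a_r\}$, and it lies in a set (c) or (f). This proves the claim.

We finish by the argument of Motzkin and Straus [19]. Let $t$ be a minimizer of $A[\cdot]$ on the standard simplex with the smallest support. If this support contained nonadjacent coordinates $q,q'$, then

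$$A[e_q-e_{q'}]=A(q,q)+A(q',q')-2\le0.$$

The form would be concave along $e_q-e_{q'}$, and there would be a minimizer with smaller support. So the support is a clique, and $A[t]\ge0$ by Step 2. $\square$

## 3 Second-Order Optimality Conditions for Completely Positive Problems

We show first that the hypothesis of the classical theory fails.

**Theorem 1** *Let $p\ge6$. Then $H_0\in T_{\mathcal{CP}^p}(X_0)$, and there are $c,C>0$ such that*

$$cs^{4/3}\le\operatorname{dist}(X_0+sH_0,\mathcal{CP}^p)\le Cs^{4/3}$$

*for all small $s>0$. In particular, $T^2_{\mathcal{CP}^p}(X_0,H_0)=\emptyset$, and $\mathcal{CP}^p$ is not outer second-order regular.*

*Proof* The lower bound follows from Lemmas 2 and 3, with $z=\sigma$ and $k=4$.

For the upper bound, put $\eta:=s^{2/3}$ and $D:=\frac14\sum_{i=1}^5E_{ii}+E_{66}$. For small $s$, the vectors

$$b_i-\tfrac\eta2e_i\ \ (1\le i\le5),\qquad\sqrt\eta\,\tau_i\ \ (i\ne2),\qquad\sqrt\eta\,\tau_2+\tfrac s{\sqrt\eta}e_6$$

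are nonnegative. By (6), the sum of their outer squares is

$$X_0+sH_0+s^{4/3}D\in\mathcal{CP}^p.\tag{8}$$

If the second-order tangent set were nonempty, the distance would be $O(s_k^2)$ along some sequence $s_k\downarrow0$. This contradicts the lower bound. $\square$

Theorem 1 leaves open the possibility that a different curvature term restores a no-gap theory. The next theorem excludes it.

Put $B:=B_0$ and

$$\lambda(W):=W_{26}+W_{36}-3W_{16}-3W_{46},\qquad f(W):=W_{99}+\|W\|^2-3\lambda(W)W_{77}.$$

For $p\ge9$ and $j\in\{8,9\}$, consider the following problem of the form (2):

$$(P_j):\qquad\min f(W)\quad\text{s.t.}\quad X_0+W\in\mathcal{CP}^p,\quad B\bullet W=2W_{7j},\quad W_{88}=2W_{79}.$$

**Theorem 2** *Let $p\ge9$.*

1. *Both problems satisfy the Slater condition. At $W=0$ they have the same multiplier set $\{E_{99}\}$ and the same critical cone.*
2. *In $(P_9)$, $f(W)\ge\frac12\|W\|^2$ for all feasible $W$ near $0$.*
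3. *In $(P_8)$, the point $W=0$ is not a local minimizer.*

*Proof* 1. Let $\mathcal L_j$ be the subspace defined by the two equations of $(P_j)$. Consider a matrix

$$A=\theta E_{99}+\mu(B-S_{7j})+\nu(E_{88}-S_{79}),\qquad\theta\in\{0,1\}.$$

If $A$ is copositive, then $\mu=A_{11}\ge0$ and $\nu=A_{88}\ge0$. Since $A_{77}=0$, the seventh row is nonnegative by (4). Its sum is $-\mu-\nu$, so $\mu=\nu=0$.

For $\theta=1$, this shows that $\Lambda=\{E_{99}\}$. For $\theta=0$, it shows that $\mathcal L_j^\perp\cap\mathcal{COP}^p=\{0\}$. By separation, $\mathcal L_j$ meets the interior of $\mathcal{CP}^p$, and hence so does $X_0+\mathcal L_j$.

The matrix $X_0$ vanishes on the block with indices $7,8,9$. This block is therefore positive semidefinite for every feasible $W$ and for every $W\in T_{\mathcal{CP}^p}(X_0)$. For a critical direction we obtain successively $W_{99}=0$, $W_{79}=0$, $W_{88}=0$ and $W_{78}=0$. Thus both critical cones equal

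$$\{W\in T_{\mathcal{CP}^p}(X_0):W_{88}=W_{99}=0,\ B\bullet W=0\}.$$

2. Let $W\ne0$ be feasible in $(P_9)$, and let $s:=\|W\|$ be small. We have $W_{99}\ge0$ and $0\le W_{77}\le s$. If $\lambda(W)\le s/6$, then $f(W)\ge s^2/2$.

Suppose that $\lambda(W)>s/6$. Since $\|T_\psi-T_0\|\le C_0\sigma^2$ for an absolute constant $C_0$, Lemma 3 gives

$$0\le B_\psi\bullet(X_0+W)\le80\sigma^4+B\bullet W-2\sigma\lambda(W)+C_0\sigma^2s.$$

Choose $\sigma=s^{1/3}/10$. For small $s$,

$$2W_{79}=B\bullet W\ge\sigma s\Big(\frac13-\frac{80}{1000}-C_0\sigma\Big)\ge\frac{\sigma s}5.$$

As $W_{77}W_{99}\ge W_{79}^2$, it follows that $W_{99}\ge10^{-4}s^{5/3}$. The other terms of $f$ are $O(s^2)$. Hence $f(W)\ge s^2/2$ in this case too.

3. Put $\alpha:=\frac94s^{1/3}$, $x:=e_7+\alpha e_8$, $y:=e_7+\frac12\alpha^2e_9$, and

$$W:=sH_0+s^{4/3}D+\tfrac s2(xx^\top+yy^\top).$$

By (8), $X_0+W\in\mathcal{CP}^p$. Moreover,

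$$B\bullet W=\tfrac94s^{4/3}=s\alpha=2W_{78},\qquad W_{88}=\tfrac12s\alpha^2=2W_{79}.$$

So $W$ is feasible in $(P_8)$. We have $W=s(H_0+E_{77})+o(s)$ and $W_{99}=s\alpha^4/8=O(s^{7/3})$. Therefore

$$f(W)=5s^2-6s^2+o(s^2)<0=f(0)$$

for all small $s>0$. $\square$

**Corollary 1** *Let $p\ge9$. There is no extended-real-valued function $\kappa$ such that the condition*

$$\sup_{A\in\Lambda}\big\{\nabla^2f(0)(H,H)+\kappa(X,A,H)\big\}>0\qquad\forall H\in\mathcal C\setminus\{0\}$$

*is both necessary for quadratic growth and sufficient for local optimality in all problems (2) that satisfy the Slater condition and have a unique multiplier.*

*Proof* The condition is the same for $(P_8)$ and $(P_9)$. $\square$

The corollary covers both the classical sigma term [5] and the second subderivative of the indicator function of $\mathcal{CP}^p$ [18].

## 4 Example: The Projection in Order Three

Strong semismoothness fails already in order three, where $\mathcal{CP}^3=\mathcal{DNN}^3$.

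Let $p\ge3$, and let $K$ be any closed convex cone with $\mathcal{CP}^p\subset K\subset\mathcal{DNN}^p$. Consider the ray

$$Z(s):=\begin{pmatrix}1&s&s\\ s&0&-1\\ s&-1&-s\end{pmatrix},\qquad s\ge0.$$

For small $s>0$, put $\rho:=1-s^{1/3}$ and

$$u:=(s^{1/6},s^{5/6},0)^\top,\qquad v:=\rho^{-1/2}(\rho,0,s)^\top,\qquad q:=(-s^{3/2}/\rho,\ s^{5/6}/\rho,\ s^{1/2})^\top.$$

Then $q^\top u=q^\top v=0$. Define

$$W:=uu^\top+vv^\top=\begin{pmatrix}1&s&s\\ s&s^{5/3}&0\\ s&0&s^2/\rho\end{pmatrix},$$

$$A:=qq^\top+(1-q_2q_3)S_{23}=\begin{pmatrix}0&0&0\\ 0&s^{5/3}&1\\ 0&1&s\end{pmatrix}+O(s^2).$$

We have $W\in\mathcal{CP}^p\subset K$, $A\in(\mathcal{DNN}^p)^*\subset K^*$ and $A\bullet W=0$. Hence $\Pi_K(W-A)=W$. Since $W-A=Z(s)+O(s^2)$ and $\Pi_K$ is nonexpansive,

$$\big(\Pi_K(Z(s))\big)_{22}=s^{5/3}+O(s^2).\tag{9}$$

**Theorem 3** *Let $K$ be $\mathcal{COP}^p$, $\mathcal{CP}^p$ or $\mathcal{DNN}^p$. The projection $\Pi_K$ is strongly semismooth if and only if $p\le2$. For $p\ge3$, $\gamma(K)\le2/3$.*

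*Proof* By (1), it is enough to consider $\mathcal{CP}^p$ and $\mathcal{DNN}^p$. For $p\ge3$, apply Lemma 1 to (9). The case $p=1$ is trivial.

Let $p=2$, so that $K=\{W\succeq0:W_{12}\ge0\}$. Let $\widehat Z$ be obtained from $Z$ by replacing the off-diagonal entry with its positive part. We claim that $\Pi_K(Z)$ is the projection of $\widehat Z$ onto the semidefinite cone.

If $Z_{12}\ge0$, that projection has the form $\alpha I+\beta Z$ with $\beta\ge0$, and so it lies in $K$. If $Z_{12}<0$, it is a nonnegative diagonal matrix $W$, and $W-Z$ is entrywise nonnegative and orthogonal to $W$. This proves the claim.

The semidefinite projection is strongly semismooth [22]. So are continuous piecewise linear maps, and the property is preserved under composition [12, Section 7.4]. $\square$

## 5 The Order of Semismoothness: Lower and Upper Bounds

We begin with a quantitative form, for metric projections, of the theorem of Bolte, Daniilidis and Lewis [3].

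**Theorem 4** *There is an absolute constant $C$ with the following property. Let $K\subset\mathbb R^N$ be a nonempty closed convex set defined by a Boolean combination of polynomial inequalities of degree at most $d$, where $d\ge2$. Then $\Pi_K$ is semismooth of order $d^{-CN}$ at every point.*

Besides elementary properties of semialgebraic functions, the proof uses two known results.

**(Q)** *Quantifier elimination* [1, Theorem 14.16]. Eliminating one block of $n$ quantified variables from a formula with polynomials of degree at most $d\ge2$ gives a formula with polynomials of degree $d^{O(n)}$.

**(T)** *Thom's condition*, a consequence of the existence of semialgebraic $a_f$-stratifications [17]. Let $M\subset\mathbb R^n\times(0,\infty)$ be a semialgebraic $C^1$ manifold on which the last coordinate $\eta$ has no critical points. Let $Y\subset\mathbb R^n$ be a semialgebraic $C^1$ manifold with $Y\times\{0\}\subset\operatorname{cl}M$. Then the following holds for all $w\in Y$ outside a semialgebraic subset of smaller dimension: every limit of tangent spaces to the level sets of $\eta$, taken at points of $M$ tending to $(w,0)$, contains $T_wY$.

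*Proof of Theorem 4* The map $\Pi:=\Pi_K$ is Lipschitz and semialgebraic, and hence directionally differentiable. Let $g_1,\dots,g_m$ be the polynomials defining $K$. For $I\subset\{1,\dots,m\}$, put $Q_I:=\sum_{i\in I}g_i^2$ and

$$M_I:=\{(z,y,\eta):\eta>0,\ \eta(z-y)=\nabla Q_I(y)\}.$$

This set is a smooth graph over $(y,\eta)$, and the level sets of $\eta$ in it have dimension $N$. Write $w=(z,y)$. A vector $n=(n',n'')$ is normal to a level set exactly when

$$\eta(n'+n'')+\nabla^2Q_I(y)n'=0.\tag{10}$$

Let $\mathcal N_I$ consist of all limits of pairs $(w_k,n_k)$ such that $(w_k,\eta_k)\in M_I$, $\eta_k\to0$, and $n_k$ is a unit normal to the level set at $w_k$. This is a closed semialgebraic set. Put $Y_I:=\{w:(w,0)\in\operatorname{cl}M_I\}$.

*Step 1: the sets $Y_I$ cover the graph of $\Pi$.* Let $y=\Pi(z)$ and $I:=\{i:g_i(y)=0\}$. Take a closed ball around $y$ on which the other polynomials keep their signs. All zeros of $Q_I$ in this ball belong to $K$.

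Let $y_\eta$ minimize $\frac12\|\cdot-z\|^2+Q_I/\eta$ on the ball. Every cluster point $\bar y$ as $\eta\to0$ satisfies $Q_I(\bar y)=0$ and $\|\bar y-z\|\le\|y-z\|$, so $\bar y=y$. For small $\eta$, the point $y_\eta$ is therefore interior and stationary. This means that $(z,y_\eta,\eta)\in M_I$, and hence $(z,y)\in Y_I$.

*Step 2: normals to the graph.* Outside a semialgebraic null set, $\Pi$ is $C^1$ and its graph is locally contained in one of the sets $Y_I$. Apply (T) to these $N$-dimensional pieces of the graph. The limit spaces in (T) also have dimension $N$, so they coincide with the tangent spaces of the graph.

Consequently, for almost all $z$, every unit normal $n$ to the graph at $w=(z,\Pi(z))$ satisfies $(w,n)\in\mathcal N_I$ for some $I$.

*Step 3: a qualitative estimate.* Fix $w_0=(z_0,\Pi(z_0))$ and $I$. Define the semialgebraic function

$$\omega_I(s):=\max\{|n^\top(w-w_0)|:(w,n)\in\mathcal N_I,\ \|w-w_0\|=s\},$$

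with $\max\emptyset:=0$. We claim that $\omega_I(s)=o(s)$.

We may assume that $\omega_I(s)>0$ for all small $s>0$. Choose maximizers $(w(s),n(s))$ semialgebraically. For small $s$ they are $C^1$, and (T) applied to the curve $w(s)$ gives $n(s)^\top w'(s)=0$. Since $\|w(s)-w_0\|=s$, the Puiseux expansion of $w(s)$ gives $w(s)-w_0-sw'(s)=o(s)$. The claim follows.

*Step 4: the exponent.* Consider the triples $(\eta,s,r)$ with $s,r\ge0$ for which there exist $w,n$ satisfying $(w,\eta)\in M_I$, equation (10), and

$$\|n\|^2=1,\qquad\|w-w_0\|^2=s^2,\qquad(n^\top(w-w_0))^2=r^2.$$

This formula has one block of $4N$ quantified variables and degrees at most $2d$. By (Q), the resulting subset of $\mathbb R^3$ is described by polynomials of degree $d^{O(N)}$.

By compactness, $\omega_I$ is obtained from this set by taking the closure, setting $\eta=0$ and maximizing $r$. These operations involve a bounded number of variables. Using (Q) again, we find that, for small $s$, the graph of $\omega_I$ lies in the zero set of a nonzero polynomial of degree at most $\Delta:=d^{CN}$, with $C$ absolute.

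If $\omega_I$ does not vanish near $0$, its leading exponent is determined by the Newton polygon of this polynomial. It is thus a rational number with denominator at most $\Delta$. By Step 3 it exceeds $1$. Hence $\omega_I(s)=O(s^{1+1/\Delta})$.

*Step 5: conclusion.* Let $z$ be as in Step 2, and let $\xi$ be a unit vector. The vector $(-\Pi'(z)^\top\xi,\xi)$ is normal to the graph and has norm at most $\sqrt2$. Also $\|w-w_0\|\le\sqrt2\|z-z_0\|$. There are finitely many sets $I$, so Step 4 gives

$$\|\Pi(z)-\Pi(z_0)-\Pi'(z)(z-z_0)\|\le C'\|z-z_0\|^{1+1/\Delta}$$

for almost all $z$ near $z_0$. The Clarke Jacobian does not change when a null set is excluded from its definition [23]. Passing to limits and convex combinations, we obtain (3) with $\gamma=1/\Delta$. $\square$

For the copositive cone, Theorem 4 is sharp up to a logarithmic factor in the exponent.

**Theorem 5** *There is an absolute constant $C$ such that, for $p\ge14$ and $m:=\lfloor(p-6)/8\rfloor$,*

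$$p^{-Cp^2}\le\gamma(\mathcal{COP}^p)=\gamma(\mathcal{CP}^p)\le\frac1{2^{m^2}-1}.$$

*Proof* A symmetric matrix fails to be copositive exactly when some principal submatrix has a negative determinant and an entrywise nonnegative adjugate [9]. So Theorem 4 applies with $d=p$ and $N=p(p+1)/2$, and it gives the lower bound.

Take $X$, $\tau$ and $A_z$ from Lemma 4. Since $\tau$ is immobile, $H:=-\tau\tau^\top$ belongs to $F(X)^*$. The upper bound follows from Lemma 2 with $K=\mathcal{COP}^p$, $Y=X$ and $k=2^{m^2}$. $\square$

Passing to the doubly nonnegative relaxation does not restore an order independent of $p$.

**Theorem 6** *For $p\ge6$ and $L:=\lfloor(p-1)/5\rfloor$, we have $\gamma(\mathcal{DNN}^p)\le1/(2^L-1)$.*

*Proof* Regard the leading block of order $5L+1$ of $W\in\mathcal{DNN}^p$ as the Gram matrix of a vector $d_0$ and vectors $a_k,b_k,u_k,v_k,w_k$, $1\le k\le L$. Put $d_k:=u_k-a_k$. Define $H$ and $Y\in(\mathcal{DNN}^p)^*$ by $H\bullet W:=-\|d_L\|^2$ and

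$$Y\bullet W:=\|d_0\|^2+\sum_{k=1}^L\Big(\|v_k-b_k-d_k\|^2+\|w_k-b_k+d_k-d_{k-1}\|^2+a_k^\top b_k+u_k^\top b_k+u_k^\top w_k\Big).$$

Suppose that $W\in\mathcal{DNN}^p$ and $Y\bullet W=0$. Then all the terms vanish, and in particular $d_0=0$. If $d_{k-1}=0$, then

$$0=u_k^\top w_k=-u_k^\top d_k=-a_k^\top v_k-\|d_k\|^2.$$

Since $a_k^\top v_k\ge0$, we get $d_k=0$. Thus $d_L=0$, and $H\in(\mathcal{DNN}^p\cap Y^\perp)^*$.

Now take orthonormal vectors $\delta_0,\dots,\delta_L,\beta_0,\dots,\beta_L,\omega$. For $0<z<1$, put $z_L:=\sqrt z$ and $z_{k-1}:=z_k^2$. Set $d_k:=z_k\delta_k$ for $0\le k\le L$, and for $1\le k\le L$ set

$$a_k:=\delta_{k-1}+\beta_{k-1},\qquad b_k:=\beta_k+\omega,$$

$$u_k:=a_k+d_k,\qquad v_k:=b_k+d_k,\qquad w_k:=b_k-d_k+d_{k-1}.$$

The only negative coordinates of these vectors are the coordinates $-z_k$ of $w_k$ along $\delta_k$. Hence a negative inner product could occur only between $w_k$ and one of $u_k,v_k,a_{k+1},u_{k+1},w_{k+1}$. These products equal, respectively,

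$$z_{k-1}-z_k^2=0,\qquad2-z_k^2,\qquad1-z_k,\qquad1-z_k,\qquad1-z_k^2.$$

So the Gram matrices $W_z$ form a bounded family in $\mathcal{DNN}^p$. They satisfy $Y\bullet W_z=z_0^2=z^{2^L}$ and $H\bullet W_z=-z$. It remains to apply Lemma 2 with exponent $2^L$. $\square$

**Remark 1** These orders have a direct algorithmic meaning. Apply the generalized Newton method to the strongly monotone equation $Z+\Pi_K(Z)=Z_0+\Pi_K(Z_0)$. One step from $Z$, with $V\in\partial\Pi_K(Z)$, gives

$$Z^+-Z_0=-(I+V)^{-1}\big(\Pi_K(Z)-\Pi_K(Z_0)-V(Z-Z_0)\big).$$

The operator $V$ is self-adjoint with spectrum in $[0,1]$. Therefore the one-step estimate $\|Z^+-Z_0\|=O(\|Z-Z_0\|^{1+\gamma})$, for all nearby $Z$ and all such $V$, is equivalent to (3).

## 6 Conclusions and Future Work

The immobile indices that repair the first-order theory in [16] also reveal obstacles at the second order. A single forced index destroys second-order regularity of $\mathcal{CP}^p$ for $p\ge6$. For $p\ge9$, it rules out every characterization of quadratic growth in terms of the objective, the reference matrix, the multipliers and the critical cone. Long chains of forced indices make the worst-case order of semismoothness of the copositive projection nearly as small as Theorem 4 permits.

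The following questions are not settled here:

- whether $\mathcal{CP}^5$ is second-order regular (for $p\le4$ regularity follows from $\mathcal{CP}^p=\mathcal{DNN}^p$ and the intersection rule in [5]), and whether $p\ge9$ can be lowered in Theorem 2;
- whether $\gamma(\mathcal{COP}^3)=2/3$, and whether the factor $\log p$ can be removed from the exponent in Theorem 5;
- the true rate of decrease of $\gamma(\mathcal{DNN}^p)$, which by Theorems 4 and 6 lies between $p^{-O(p^2)}$ and $2^{-\Omega(p)}$;
- whether multipliers enlarged by data from the chain of forced indices, in the spirit of [16], give an explicit no-gap criterion. By Theorem 2, such a criterion must use information about the constraints beyond the ordinary multipliers and the critical cone.

## References

1. Basu, S., Pollack, R., Roy, M.-F.: *Algorithms in Real Algebraic Geometry*, 2nd edn. Springer, Berlin (2006)
2. Baumert, L.D.: Extreme copositive quadratic forms. *Pac. J. Math.* **19**, 197–204 (1966)
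3. Bolte, J., Daniilidis, A., Lewis, A.: Tame functions are semismooth. *Math. Program.* **117**, 5–19 (2009)
4. Bonnans, J.F., Cominetti, R., Shapiro, A.: Second order optimality conditions based on parabolic second order tangent sets. *SIAM J. Optim.* **9**, 466–492 (1999)
5. Bonnans, J.F., Shapiro, A.: *Perturbation Analysis of Optimization Problems*. Springer, New York (2000)
6. Burer, S.: On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Program.* **120**, 479–495 (2009)
7. Chen, R., Ma, J., Sun, D.: On the $p$-order semismoothness of the metric projection onto slices of the positive semidefinite cone. arXiv preprint (2025)
8. Clarke, F.H.: *Optimization and Nonsmooth Analysis*. Wiley, New York (1983)
9. Cottle, R.W., Habetler, G.J., Lemke, C.E.: On classes of copositive matrices. *Linear Algebra Appl.* **3**, 295–310 (1970)
10. Cui, Y., Liang, L., Sun, D., Toh, K.-C.: On degenerate doubly nonnegative projection problems. *Math. Oper. Res.* **47**, 2219–2239 (2022)
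11. Diananda, P.H.: On non-negative forms in real variables some or all of which are non-negative. *Proc. Cambridge Philos. Soc.* **58**, 17–25 (1962)
12. Facchinei, F., Pang, J.-S.: *Finite-Dimensional Variational Inequalities and Complementarity Problems*, vol. II. Springer, New York (2003)
13. Hildebrand, R.: The extreme rays of the $5\times5$ copositive cone. *Linear Algebra Appl.* **437**, 1538–1547 (2012)
14. Kostyukova, O.I.: Properties of the complementarity set for the cone of copositive matrices. arXiv:2404.17375 (2024)
15. Kostyukova, O., Tchemisova, T.: Face reduction and the immobile indices approaches to regularization of linear copositive programming problems. arXiv:2109.00080 (2021)
16. Kostyukova, O.I., Tchemisova, T.V., Dudina, O.S.: Immobile indices and CQ-free optimality criteria for linear copositive programming problems. *Set-Valued Var. Anal.* **28**, 89–107 (2020)
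17. Loi, T.L.: Thom stratifications for functions definable in o-minimal structures on $(\mathbb R,+,\cdot)$. *C. R. Acad. Sci. Paris Sér. I* **324**, 1391–1394 (1997)
18. Mohammadi, A., Mordukhovich, B.S., Sarabi, M.E.: Parabolic regularity in geometric variational analysis. *Trans. Amer. Math. Soc.* **374**, 1711–1763 (2021)
19. Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. *Can. J. Math.* **17**, 533–540 (1965)
20. Qi, L., Sun, J.: A nonsmooth version of Newton's method. *Math. Program.* **58**, 353–367 (1993)
21. Sturm, J.F.: Error bounds for linear matrix inequalities. *SIAM J. Optim.* **10**, 1228–1248 (2000)
22. Sun, D., Sun, J.: Semismooth matrix-valued functions. *Math. Oper. Res.* **27**, 150–169 (2002)
23. Warga, J.: Fat homeomorphisms and unbounded derivate containers. *J. Math. Anal. Appl.* **81**, 545–560 (1981)
24. Zhang, Q.: Completely positive cones: are they facially exposed? *Linear Algebra Appl.* **558**, 195–204 (2018)
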